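\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\ball}{\overline{\mathbb{B}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{The oracle complexity of entropic Wasserstein distributionally robust optimization at every smoothing level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entropic smoothing makes stochastic gradient methods applicable to Wasserstein distributionally robust optimization when the loss is not concave in the data. The usual schemes draw a batch of perturbations at every step, and this batch must grow as the smoothing level $\beta$ decreases. We determine, up to logarithmic factors, how many loss evaluations are needed to reach accuracy $\varepsilon$, for every $\beta\in[0,1]$. Let the loss have H\"older regularity $s$ on a $d$-dimensional sample space. If it is convex in the parameter, the complexity is $\varepsilon^{-2}+(\beta+\varepsilon)^{-d/s}$. If it is weakly convex, the complexity of finding an $\varepsilon$-stationary point is $\varepsilon^{-4}+\varepsilon^{-1}(\beta+\varepsilon)^{-1}(\beta+\varepsilon^2)^{-d/s}$, with transitions at $\beta=\varepsilon^2$ and $\beta=\varepsilon$. The bounds do not depend on the number of parameters or of data points. Our method uses batches of logarithmic size and learns where to draw them from occasional scans of the loss. In each formula the first term is the known complexity of the problem without an adversary, and we prove that no randomized algorithm can avoid the second.
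\end{abstract}

\section{Introduction}

A model fitted to a data distribution $P$ may perform poorly when this distribution shifts. Wasserstein distributionally robust optimization (WDRO) guards against this by minimizing the largest expected loss over all distributions within transport cost $\rho>0$ of $P$ \cite{esfahani}. Let $\ell(\theta,z)$ be the loss, $\Theta\subset\R^p$ the parameter set, and $c$ a cost on the sample space $\Z$. For $w=(\theta,\lambda)$, set
\[
h(w,\xi,z):=\ell(\theta,z)+\lambda\bigl(\rho-c(\xi,z)\bigr).
\]
By duality \cite{blanchet,gao}, WDRO is the minimization over $\theta\in\Theta$ and $\lambda\ge0$ of
\begin{equation}\label{eq:F0}
F^0(w):=\E_{\xi\sim P}\bigl[H^0(w,\xi)\bigr],\qquad H^0(w,\xi):=\max_{z\in\Z}h(w,\xi,z).
\end{equation}
The inner problem is tractable when it is strongly concave \cite{sinha}. Otherwise, one commonly fixes a reference distribution $\pi_0$ and a level $\beta>0$, and minimizes the entropic objective \cite{wang,azizian,skwdro}
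\begin{equation}\label{eq:Fbeta}
F^\beta(w):=\E_{\xi\sim P}\bigl[H^\beta(w,\xi)\bigr],\qquad
H^\beta(w,\xi):=\beta\log\int_\Z e^{h(w,\xi,z)/\beta}\,\di\pi_0(z).
\end{equation}
This objective serves both as an approximation of \eqref{eq:F0} and as a robust model in its own right.

Le \cite{le} analyzes stochastic gradient methods in which the integral in \eqref{eq:Fbeta} is replaced at each step by an average over a batch drawn from $\pi_0$. With vanishing smoothing, about $\varepsilon^{-2}$ steps give an $\varepsilon$-minimizer of $F^0$ for convex losses, and about $\varepsilon^{-4}$ steps give an $\varepsilon$-stationary point for weakly convex losses. The batch sizes are left unspecified there, and the joint choice of smoothing and sampling is proposed as further work.

The batches can dominate the cost. A loss of regularity $s$ can have a peak of height $b$ on a set of volume $b^{d/s}$, and this peak affects $H^\beta$ once $b$ exceeds a multiple of $\beta\log(1/\beta)$. To see it, a batch needs roughly $\beta^{-d/s}$ points, and this number multiplies the number of steps. We ask how much of this product is necessary, and how the answer depends on $\beta$.

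\paragraph{Contributions.}
We answer both questions up to logarithmic factors. The optimal numbers of loss evaluations for the objective $F^\beta$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|ccc}
 & $0\le\beta\le\varepsilon^2$ & $\varepsilon^2\le\beta\le\varepsilon$ & $\varepsilon\le\beta\le1$\\\hline
convex & $\varepsilon^{-2}+\varepsilon^{-d/s}$ & $\varepsilon^{-2}+\varepsilon^{-d/s}$ & $\varepsilon^{-2}+\beta^{-d/s}$\\
weakly convex & $\varepsilon^{-4}+\varepsilon^{-2-2d/s}$ & $\varepsilon^{-4}+\varepsilon^{-2}\beta^{-d/s}$ & $\varepsilon^{-4}+\varepsilon^{-1}\beta^{-1-d/s}$
\end{tabular}
\end{center}
For convex losses the product becomes a sum (Theorem~\ref{th:convex}). At a fixed level $\beta$, exploring the sample space has essentially the same cost for all $\varepsilon\le\beta$, and the term $\varepsilon^{-2}$ carries no negative power of $\beta$. For weakly convex losses the exploration is repeated about $1/(\varepsilon(\beta+\varepsilon))$ times, instead of $\varepsilon^{-4}$ times (Theorem~\ref{th:weak}). Theorem~\ref{th:lower} shows that these exploration costs cannot be reduced, whatever the data distribution, the transport cost and the radius.

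\subsection{Connections with related literature}

\paragraph{Entropic smoothing.}
For convex losses and fixed regularization, Wang, Gao and Xie \cite{wang} obtain a complexity of order $\varepsilon^{-2}$, up to logarithms, by multilevel Monte Carlo. Their constant grows exponentially with the inverse of the smoothing level. They need no regularity in $z$; with regularity, Theorem~\ref{th:convex} replaces this factor by an additive term. Liu, Khan, Mancino-Ball and Xu \cite{liuxu} treat nonconvex losses, given stochastic estimates of the gradient of the smoothed objective. Our bounds include the evaluations spent on producing such estimates.

\paragraph{Maxima of finitely many functions.}
The maximum of $N$ convex Lipschitz functions can be minimized with $\Ot(N\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations, and this is optimal \cite{cjjs,asi}. Carmon and Hausler \cite{hausler} extend the bound to group and divergence ambiguity sets. On a grid of $\Z$, this gives $\varepsilon^{-d/s-2/3}+\varepsilon^{-2}$ for a single maximum. We remove the factor $\varepsilon^{-2/3}$ by using coarse grids as well. These works reuse a softmax distribution on a ball of radius proportional to $\beta$. We borrow this idea, in the rejection sampling form of \cite{asi}, for weakly convex losses with $\beta\gtrsim\varepsilon$.

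\paragraph{Ingredients of the method.}
Doubling the weights of violated constraints goes back to Clarkson \cite{clarkson}; see \cite{wexler} for reweighting applied to the maximal loss. Bhaskara et al.\ \cite{bhaskara} show that playing the best of several draws can give an online learner bounded regret. Computing fine approximations less often than coarse ones is the multilevel principle \cite{giles}. We also use the Poisson representation of log-partition functions that underlies A$^*$ sampling \cite{maddison}, and a contraction argument similar to that of box-constrained Newton methods \cite{cohen}. Two further steps are needed here. Quantile thresholds let one scan serve all data points without knowledge of their optimal values. A bonus on the learned samples lets scans of accuracy $\beta$ deliver an accuracy $\varepsilon\ll\beta$.

\paragraph{Lower bounds.}
Hidden peaks and chains of hidden directions are classical tools \cite{ny,cdhs}. In \cite{cjjs}, each link of a convex chain is hidden among $N$ functions, and random sign blocks appear in \cite{diakonikolas}. In our chain the hidden functions must be regular in $z$ and tall enough to survive the smoothing. They may then be much taller than the decrease of the objective along one link.

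\subsection{Organization of the paper}
Section~\ref{sec:main} states the results and the sampling scheme. Section~\ref{sec:general} analyzes the scheme for general convex integrands, and Section~\ref{sec:application} deduces the upper bounds for WDRO. The lower bounds are proved in Section~\ref{sec:lower}.

\paragraph{Notations and essential definitions.}
The norm $\|\cdot\|$ is Euclidean, $\ball(x,r)$ is a closed ball, $\Pi_K$ is the projection onto $K$, $y_+=\max\{y,0\}$ and $\osc f=\sup f-\inf f$. We write $\pi(f)=\int f\,\di\pi$.

For $s>0$, let $k=\lceil s\rceil-1$. The bound $\|f\|_{C^s}\le B$ means that the partial derivatives of $f$ of order at most $k$ are bounded by $B$, and that those of order $k$ are $(s-k)$-H\"older with constant $B$. Thus $s=1$ describes Lipschitz functions and $s=2$ describes Lipschitz gradients.

For $\mu\in\R$, a function $f$ is \emph{$\mu$-convex} if $f-\frac\mu2\|\cdot\|^2$ is convex. A \emph{subgradient} at $w$ is then a vector $v$ such that $f(w')\ge f(w)+\langle v,w'-w\rangle+\frac\mu2\|w'-w\|^2$ on the domain. For $\mu=-\tau\le0$ we say that $f$ is \emph{$\tau$-weakly convex}.

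\section{Main results}\label{sec:main}

Let $\Theta\subset\R^p$ be closed and convex, let $\Lambda=[\lambda_{\min},\lambda_{\max}]$ with $0\le\lambda_{\min}\le\lambda_{\max}<\infty$, and set $K=\Theta\times\Lambda$. The distribution $P$ on $\Z$ is arbitrary, and our algorithms only draw samples from it.

\begin{assumption}\label{ass:main}
The sample space is $\Z=[0,1]^d$, and the following hold.
\begin{enumerate}
\item The cost $c:\Z\times\Z\to[0,\bar c]$ is Lipschitz, and $c(z,z)=0$ for all $z$.
\item There is $c_0>0$ such that $\pi_0(\ball(z,r))\ge c_0r^d$ for all $z\in\Z$ and $r\in(0,1]$.
\item For all $z$, the function $\ell(\cdot,z)$ is $G_\ell$-Lipschitz and $\tau_\ell$-weakly convex on $\Theta$.
\item For all $\theta\in\Theta$, we have $\|\ell(\theta,\cdot)-\ell(\theta,0)\|_{C^s}\le B$.
\end{enumerate}
\end{assumption}

A \emph{query} at $(\theta,z)\in\Theta\times\Z$ returns $\ell(\theta,z)$ and a subgradient of $\ell(\cdot,z)$ at $\theta$ of norm at most $G_\ell$, chosen measurably. We count queries only: computations with $c$, $\pi_0$ and past answers are free.

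Constants may depend on $\rho$, $\lambda_{\max}$, the constants of Assumption~\ref{ass:main} (including $d$ and $s$), and the bounds $D_\Theta$ and $\Delta$ below. They never depend on $p$, $P$, $\beta$ or $\varepsilon$. The notation $\Ot$ also hides a power of the logarithm of the inverse accuracy, with an exponent depending only on $d/s$.

\subsection{Upper bounds}

\begin{theorem}[Convex losses]\label{th:convex}
Let Assumption~\ref{ass:main} hold with $\tau_\ell=0$, and let $\Theta$ have diameter at most $D_\Theta$. For all $\beta\in[0,1]$ and $\varepsilon\in(0,1/2]$, there is an algorithm that makes
\[
\Ot\bigl(\varepsilon^{-2}+(\beta+\varepsilon)^{-d/s}\bigr)
\]
queries and returns $w\in K$ such that $F^\beta(w)-\min_KF^\beta\le\varepsilon$ with probability at least $2/3$.
\end{theorem}

For $\tau_\ell>0$, the function $F^\beta$ is $\tau_\ell$-weakly convex. As in \cite{dd,le}, we measure stationarity through the Moreau envelope
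\[
\varphi^\beta(w):=\min_{w'\in K}\Bigl\{F^\beta(w')+\frac\tau2\|w'-w\|^2\Bigr\},\qquad\tau:=2\tau_\ell .
\]
The minimizer $\widehat w$ is unique, and $\nabla\varphi^\beta(w)=\tau(w-\widehat w)$.

\begin{theorem}[Weakly convex losses]\label{th:weak}
Let Assumption~\ref{ass:main} hold with $\tau_\ell>0$, and let a point $u_0\in K$ with $F^\beta(u_0)-\inf_KF^\beta\le\Delta$ be given. For all $\beta\in[0,1]$ and $\varepsilon\in(0,1/2]$, there is an algorithm that makes
\[
\Ot\left(\varepsilon^{-4}+\frac{(\beta+\varepsilon^2)^{-d/s}}{\varepsilon\,(\beta+\varepsilon)}\right)
\]
queries and returns $w\in K$ such that $\|\nabla\varphi^\beta(w)\|\le\varepsilon$ with probability at least $2/3$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:application}.

\paragraph{On unbounded sample spaces.}
The quantitative results of \cite{le} concern a compact set $\Theta$, an empirical distribution on $\R^d$, the quadratic cost and a locally Lipschitz gradient $\nabla_z\ell$. The growth condition imposed there confines all inner maximizers to a fixed cube. Restricting \eqref{eq:F0} to this cube, enlarged to contain the data, leaves $F^0$ unchanged. Our theorems therefore apply with $\beta=0$ and $s=2$. They give $\Ot(\varepsilon^{-2}+\varepsilon^{-d/2})$ and $\Ot(\varepsilon^{-4}+\varepsilon^{-2-d})$ queries, with no residual sampling error.

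\subsection{Lower bounds}

\begin{theorem}[Optimality]\label{th:lower}
Fix any $P$, any $\rho>0$, any $c$ and $\pi_0$ as in Assumption~\ref{ass:main}, and $\Lambda=[0,\lambda_{\max}]$. Fix $s,B,G_\ell,D_\Theta,\Delta>0$, and $\tau_\ell>0$ for the second claim. There is $c_1>0$ such that the following hold for all $\varepsilon\in(0,c_1]$ and $\beta\in[0,c_1]$, where $\bar\beta:=\beta\log(e/\beta)$ and $\bar\beta:=0$ if $\beta=0$.
\begin{enumerate}
\item Any randomized algorithm with the guarantee of Theorem~\ref{th:convex} needs, in the worst case, at least $c_1(\bar\beta+\varepsilon)^{-d/s}$ queries.
\item For a suitable cube $\Theta$, any randomized algorithm with the guarantee of Theorem~\ref{th:weak} needs, in the worst case, at least
\[
c_1\,\frac{(\bar\beta+\varepsilon^2)^{-d/s}}{\varepsilon\,(\bar\beta+\varepsilon)}\quad\text{queries.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
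See Section~\ref{sec:lower}.
\end{proof}

Since $\bar\beta=O((\beta+\varepsilon^2)\log(1/\varepsilon))$, these bounds match the second terms in Theorems~\ref{th:convex} and~\ref{th:weak}. For $\beta>c_1$ the first terms dominate.

The first terms are known to be necessary already when $\ell$ does not depend on $z$. In that case $F^\beta$ is $\ell(\theta)$ plus a function of $\lambda$ that does not involve the loss. In high dimension, minimizing a Lipschitz convex function on a ball takes order $\varepsilon^{-2}$ queries \cite{ny,garg}. Finding an $\varepsilon$-stationary point of a Lipschitz weakly convex function with bounded initial gap takes order $\varepsilon^{-4}$ queries, by \cite{lipan} for deterministic algorithms and \cite{kliu} for randomized ones. Together with these results, the three theorems give the table in the introduction.

A positive $\lambda_{\min}$, or a fixed multiplier, does not improve the worst case. For $P=\delta_\xi$ and the quadratic cost, adding $\lambda_{\min}c(\xi,\cdot)$ to the loss and enlarging $B$ transfers Theorem~\ref{th:lower} to any interval $\Lambda$.

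\subsection{A stochastic gradient method with learned sampling}

A \emph{$\delta$-scan at $w$} produces a measurable function $\widetilde h$ with $|\widetilde h(\xi,z)-h(w,\xi,z)|\le\delta$ for all $(\xi,z)$. In WDRO the loss does not depend on $\xi$ and the cost is known, so it suffices to interpolate $\ell(\theta,\cdot)$ on one grid. For a probability $\pi$ and a bounded measurable $f$ on $\Z$, define the upper quantile
\[
Q_\pi(f):=\inf\{t\in\R:\ \pi(f>t)\le1/40\}.
\]
Let $\beta\in(0,1]$, and let $W\ge1$ bound $\osc h(w,\xi,\cdot)$ for all $w,\xi$. Given $R\ge1$ and an integer $T\ge640\,WR/\beta$, set
\[
m=\Bigl\lceil40\log\frac{24W}\beta\Bigr\rceil,\qquad\omega=\frac{40R}{\beta T},\qquad\delta_j=\frac{2^j\beta}6\quad(0\le j\le J),
\]
where $J$ is the first index with $\delta_J\ge4W$. Then $\sum_j\omega\delta_j\le16W\omega\le1$. The parameter $R$ will be logarithmic in the accuracy. We have not optimized the numerical constants.

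\begin{algorithm}[H]
\caption{One stage of the method, started at $u\in K$}\label{alg:stage}
\begin{algorithmic}[0]
\STATE \textbf{Scan} at $u$ with accuracy $\beta$, obtaining $\widetilde h$, and set
\[
\nu(\xi,z)=\frac12+\frac12\,\frac{e^{\widetilde h(\xi,z)/\beta}}{\pi_0\bigl(e^{\widetilde h(\xi,\cdot)/\beta}\bigr)},\qquad g(w,\xi,z)=h(w,\xi,z)-\beta\log\nu(\xi,z).
\]
\STATE \textbf{Initialize} $w_0=u$ and $\pi_0^\xi=\pi_0$ for all $\xi$.
\FOR{$k=0,\dots,T-1$}
\STATE Sample $\xi_k\sim P$.
\STATE Sample a Poisson process $\mathcal B_k$ on $\Z\times(0,e^{10}R]$ with intensity $\nu(\xi_k,z)\,\di\pi_0(z)\,\di y$.
\STATE Add to $\mathcal B_k$ the $m$ points $(z_i,e^4R)$, with $z_1,\dots,z_m$ drawn independently from $\pi_k^{\xi_k}$.
\STATE Set $w_{k+1}=\Pi_K(w_k-\alpha_kv_k)$, where $v_k$ is a subgradient at $w_k$ of an active term of
\[
\widehat H_k(w)=\max_{(z,y)\in\mathcal B_k}\{g(w,\xi_k,z)-\beta\log y\}.
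\]
\STATE Independently, select level $j$ with probability $\omega\delta_j$, and no level otherwise.
\STATE If no level is selected, set $S_k^\xi=\emptyset$. If $j$ is selected, subtract $\beta\log\nu$ from a $\delta_j$-scan at $w_k$ to obtain $\widetilde g$, and set
\[
S_k^\xi=\bigl\{z:\ \widetilde g(\xi,z)>Q_{\pi_k^\xi}(\widetilde g(\xi,\cdot))+3\delta_j\bigr\}.
\]
\STATE For all $\xi$, obtain $\pi_{k+1}^\xi$ by doubling the density of $\pi_k^\xi$ on $S_k^\xi$ and normalizing.
\ENDFOR
\STATE \textbf{Return} $\bar w=\frac1T\sum_{k<T}w_k$.
\end{algorithmic}
\end{algorithm}

The measure $\pi_k^\xi$ is determined by the stored scans, so it is available for a new $\xi$ without further queries. Each batch has two parts. The Poisson points give an almost unbiased estimate of $H^\beta$, up to a constant, as long as the Gibbs density is at most a multiple of $\nu$. The $m$ additional points penalize parameters at which it exceeds this bound. The penalty only needs to be correct within $O(\beta)$, which is why no scan is finer than $\beta/6$.

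\section{Learned sampling for entropic objectives}\label{sec:general}

In this section $h$ is a general bounded measurable function, $\beta\in(0,1]$, and $F^\beta$ is defined by \eqref{eq:Fbeta}.

\begin{assumption}\label{ass:general}
The set $K$ is compact and convex, with diameter at most $D$, and the following hold.
\begin{enumerate}
\item Each $h(\cdot,\xi,z)$ is $\mu$-convex with $\mu\ge0$, and has at every point an available subgradient of norm at most $G$.
\item We have $\osc h(w,\xi,\cdot)\le W$ for all $w,\xi$, where $W\ge1$.
\item There is $A\ge1$ such that every $z$ belongs to a measurable set $U_z$ with $\pi_0(U_z)\ge e^{1-A}$ and $|h(w,\xi,z')-h(w,\xi,z)|\le\beta$ for all $z'\in U_z$ and all $w,\xi$.
\end{enumerate}
\end{assumption}

Restricting the integral in \eqref{eq:Fbeta} to $U_z$ gives
\begin{equation}\label{eq:gap}
h(w,\xi,z)\le H^\beta(w,\xi)+\beta A\qquad\text{for all }w,\xi,z.
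\end{equation}
In Algorithm~\ref{alg:stage}, we have $\beta|\log\nu(\xi,z')-\log\nu(\xi,z)|\le|\widetilde h(\xi,z')-\widetilde h(\xi,z)|$. Hence
\begin{equation}\label{eq:greg}
\osc g(w,\xi,\cdot)\le4W,\qquad|g(w,\xi,z')-g(w,\xi,z)|\le4\beta\quad\text{for }z'\in U_z .
\end{equation}
We take $\alpha_k=D/(G\sqrt T)$ if $\mu=0$ and $\alpha_k=1/(\mu(k+1))$ if $\mu>0$. For any vectors $v_k$ of norm at most $G$ and any $w\in K$, the projected iterates satisfy the standard regret bounds \cite{zinkevich,hak}
\begin{equation}\label{eq:regret}
\frac1T\sum_{k<T}\Bigl(\langle v_k,w_k-w\rangle-\frac\mu2\|w_k-w\|^2\Bigr)\le\Reg_T:=
\begin{cases}GD/\sqrt T,&\mu=0,\\ G^2(1+\log T)/(2\mu T),&\mu>0.\end{cases}
\end{equation}

\subsection{Quantiles and reweighting}

The definition of the quantile gives $\inf f\le Q_\pi(f)\le\sup f$ and
\begin{equation}\label{eq:quantile}
\pi\bigl(f>Q_\pi(f)\bigr)\le\frac1{40}\le\pi\bigl(f\ge Q_\pi(f)\bigr),\qquad|Q_\pi(f)-Q_\pi(f')|\le\|f-f'\|_\infty .
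\end{equation}
The next lemma shows that the best of $m$ draws gains a large multiple of the mean excess over the quantile, and that the scans recover this excess up to constant factors.

\begin{lemma}[Excess over the quantile]\label{lem:excess}
Let $\osc f\le4W$, $Q=Q_\pi(f)$ and $x=(f-Q)_+$.
\begin{enumerate}
\item If $z_1,\dots,z_m$ are independent with law $\pi$, then $\E\max_if(z_i)\ge Q+20\pi(x)-\delta_0$.
\item If $\|f_j-f\|_\infty\le\delta_j$ and $S_j=\{f_j>Q_\pi(f_j)+3\delta_j\}$ for $0\le j\le J$, then
\[
\frac x5-\delta_0\le\sum_{j=0}^J\delta_j\mathbf 1_{S_j}\le2x\qquad\text{on }\Z .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\max_if(z_i)\ge Q+\max_ix(z_i)-4W\mathbf 1\{\max_if(z_i)<Q\}$. By \eqref{eq:quantile}, the last event has probability at most $e^{-m/40}\le\delta_0/(4W)$. The function $t\mapsto1-(1-t)^m$ is concave, vanishes at $0$ and is at least $1/2$ at $1/40$. It is therefore at least $20t$ on $[0,1/40]$. Since $\pi(x>y)\le1/40$ for $y\ge0$,
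\[
\E\max_ix(z_i)=\int_0^\infty\bigl[1-(1-\pi(x>y))^m\bigr]\di y\ge20\pi(x).
\]
This proves the first claim.

By \eqref{eq:quantile}, $\{x>5\delta_j\}\subset S_j\subset\{x>\delta_j\}$. The upper bound follows by summing a geometric series. The lower bound is trivial where $x\le5\delta_0$. Elsewhere, let $i$ be the last index with $5\delta_i<x$. Then $i<J$, because $x\le4W\le\delta_J$, and the sum is at least $\delta_{i+1}-\delta_0\ge x/5-\delta_0$.
\end{proof}

Let $\mathcal F_k$ be the history before iteration $k$. Define the $\mathcal F_k$-measurable quantities $M_k$ and their average by
\[
M_k(\xi):=\int\max_{i\le m}g(w_k,\xi,z_i)\,\di(\pi_k^\xi)^{\otimes m},\qquad\overline M(\xi):=\frac1T\sum_{k<T}M_k(\xi).
\]

\begin{lemma}[The learned samples control the maximum]\label{lem:learn}
Let Assumption~\ref{ass:general} hold and let $R\ge A$. There is a jointly measurable random function $Y\ge0$, with $\E Y(\xi)\le1$ for every $\xi$, such that
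\[
g(\bar w,\xi,z)\le\overline M(\xi)+6\beta+\beta e^{-R}\,Y(\xi)\qquad\text{for all }\xi,z.
\]
\end{lemma}
\begin{proof}
Fix $\xi$ and drop it from the notation. Let $a_k(z)=\Prob(z\in S_k\mid\mathcal F_k)$. Apply Lemma~\ref{lem:excess} to $f=g(w_k,\cdot)$ and $\pi=\pi_k$. Its second part gives $\omega(x/5-\delta_0)\le a_k\le2\omega x$. With its first part and $6\delta_0=\beta$, we obtain
\begin{equation}\label{eq:ak}
\frac{a_k(z)}4-\frac{\pi_k(a_k)}2\ge\frac\omega{20}\bigl(x(z)-5\delta_0-20\pi_k(x)\bigr)\ge\frac\omega{20}\bigl(g(w_k,z)-M_k-\beta\bigr).
\end{equation}
Let $V_k(z)=2^{\#\{i<k\,:\,z\in S_i\}}$, so that $\di\pi_k=V_k\,\di\pi_0/\pi_0(V_k)$. Then
\[
\E[V_{k+1}(z)^{-1}\mid\mathcal F_k]=V_k(z)^{-1}\Bigl(1-\frac{a_k(z)}2\Bigr),\qquad
\E[\pi_0(V_{k+1})\mid\mathcal F_k]=\pi_0(V_k)\bigl(1+\pi_k(a_k)\bigr).
\]
Using $1+t\le e^t$ and iterating, we find
\[
\E\int V_T^{-1}e^{\frac12\sum_ka_k}\,\di\pi_0\le1,\qquad\E\int V_T\,e^{-\sum_k\pi_k(a_k)}\,\di\pi_0\le1 .
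\]
By the Cauchy--Schwarz inequality, the variable
\[
Y:=\int\exp\Bigl(\frac14\sum_{k<T}a_k(z)-\frac12\sum_{k<T}\pi_k(a_k)\Bigr)\di\pi_0(z)
\]
has expectation at most one. Sum \eqref{eq:ak}, using $\omega T/20=2R/\beta$ and the convexity of $g$ in $w$. Restricting the integral to $U_z$ and applying \eqref{eq:greg} gives, for every $z$,
\[
Y\ge e^{-A}\exp\Bigl(\frac{2R}\beta\bigl(g(\bar w,z)-\overline M-5\beta\bigr)\Bigr)\ge e^{R}\exp\Bigl(\frac{2R}\beta\bigl(g(\bar w,z)-\overline M-6\beta\bigr)\Bigr).
\]
The claim follows from $t\le e^t$ and $2R\ge1$.
\end{proof}

\subsection{Contraction of the optimality gap}

Lemma~\ref{lem:learn} loses $6\beta$. Algorithm~\ref{alg:stage} compensates by giving the learned samples the mark $e^4R$ instead of the cutoff $e^{10}R$, which raises their score by exactly $6\beta$. We now show that this bonus costs almost nothing at a comparison point between $u$ and a minimizer.

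\begin{proposition}\label{prop:stage}
Let Assumption~\ref{ass:general} hold, let $R\ge A$ and let $F^*=\min_KF^\beta$. The output of Algorithm~\ref{alg:stage} satisfies
\[
\E F^\beta(\bar w)-F^*\le\Bigl(1-\frac1A\Bigr)\bigl(F^\beta(u)-F^*\bigr)+\Reg_T+2\beta e^{-R}.
\]
\end{proposition}
\begin{proof}
Independently of the algorithm, draw $\xi\sim P$ and then a Poisson process on $\Z\times(0,\infty)$ with intensity $\nu(\xi,z)\,\di\pi_0(z)\,\di y$. Let $X_\infty(w)$ be the supremum of $g(w,\xi,z)-\beta\log y$ over its points. Let $X(w)$ be the maximum over the points with $y\le e^{10}R$, or $-\infty$ if there are none. For fixed $w$,
\[
\Prob(X_\infty(w)\le t\mid\xi)=\exp\Bigl(-\int e^{(g(w,\xi,z)-t)/\beta}\nu(\xi,z)\,\di\pi_0(z)\Bigr)=\exp\bigl(-e^{(H^\beta(w,\xi)-t)/\beta}\bigr).
\]
Given $\xi$, the variable $X_\infty(w)$ thus has the law of $H^\beta(w,\xi)-\beta\log\zeta$, with $\zeta$ standard exponential. Set $c_E=-\E\log\zeta$.

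\emph{The models at the iterates.}
By Lemma~\ref{lem:learn}, the points with $y>e^{10}R$ have score at most $\overline M(\xi)-\beta\log(e^4R)+\beta e^{-R}Y(\xi)$ at $\bar w$. Hence
\[
X_\infty(\bar w)\le\max\bigl\{X(\bar w),\,\overline M(\xi)-\beta\log(e^4R)\bigr\}+\beta e^{-R}Y(\xi).
\]
Jensen's inequality in the $m$ learned samples gives
\[
\E\widehat H_k(w_k)\ge\E\max\bigl\{X(w_k),\,M_k(\xi)-\beta\log(e^4R)\bigr\}.
\]
Average over $k$. Since $X$ and the maximum are convex, the two displays yield
\begin{equation}\label{eq:iterates}
\frac1T\sum_{k<T}\E\widehat H_k(w_k)\ge\E F^\beta(\bar w)+\beta c_E-\beta e^{-R}.
\end{equation}

\emph{The models at a comparison point.}
Let $w^*$ minimize $F^\beta$, and set
\[
u'=\Bigl(1-\frac1A\Bigr)u+\frac1Aw^*,\qquad\overline H(\xi)=\Bigl(1-\frac1A\Bigr)H^\beta(u,\xi)+\frac1AH^\beta(w^*,\xi).
\]
Let $\gamma=\exp((h(u,\xi,z)-H^\beta(u,\xi))/\beta)$ be the Gibbs density at $u$. The initial scan has accuracy $\beta$, so $\max\{1,\gamma\}\le2e^2\nu$. By convexity and \eqref{eq:gap} at $w^*$,
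\[
h(u',\xi,z)\le\overline H(\xi)+\Bigl(1-\frac1A\Bigr)\beta\log\gamma+\beta\le\overline H(\xi)+\beta\log\nu(\xi,z)+4\beta .
\]
Every learned sample therefore has score at most $\overline H(\xi)-\beta\log R$ at $u'$. Moreover, $X(u')\le X_\infty(u')$, and $H^\beta(u',\xi)\le\overline H(\xi)$ by convexity. It follows that
\begin{equation}\label{eq:comparison}
\E\widehat H_k(u')\le\E\overline H(\xi)+\beta\,\E\max\{-\log\zeta,-\log R\}\le\E\overline H(\xi)+\beta c_E+\beta e^{-R},
\end{equation}
where we used $\E(\log(\zeta/R))_+=\int_R^\infty t^{-1}e^{-t}\di t\le e^{-R}$.

Each $\widehat H_k$ is $\mu$-convex with subgradient $v_k$ at $w_k$. By \eqref{eq:regret}, the average of $\widehat H_k(w_k)-\widehat H_k(u')$ is at most $\Reg_T$. Combining this with \eqref{eq:iterates} and \eqref{eq:comparison} proves the claim.
\end{proof}

\section{Application to WDRO}\label{sec:application}

\subsection{Scans and convex subproblems}

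\begin{lemma}\label{lem:verify}
Under Assumption~\ref{ass:main}, there is a constant $C_0\ge1$ with the following properties.
\begin{enumerate}
\item For every $\delta>0$, a $\delta$-scan takes at most $C_0(1+\delta^{-d/s})$ queries.
\item For $\beta\in(0,1]$, items 2 and 3 of Assumption~\ref{ass:general} hold with $W=C_0$ and $A=C_0\log(e/\beta)$. In particular, $0\le F^0-F^\beta\le C_0\bar\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split $\Z$ into $n^d$ equal cubes. On each cube, interpolate $\ell(\theta,\cdot)$ by a tensor product polynomial of degree $\lceil s\rceil-1$ at a rescaled fixed set of nodes. This operator reproduces Taylor polynomials of that degree, and its norm does not depend on $n$. The error is thus $O(n^{-s})$, with $O(n^d)$ queries. Adding the known term $\lambda(\rho-c)$ gives the scan.

The functions $h(w,\xi,\cdot)$ are H\"older with exponent $s'=\min\{s,1\}$ and a common constant $C\ge1$. This bounds their oscillation. The set $U_z=\Z\cap\ball(z,(\beta/C)^{1/s'})$ has mass at least $c_0(\beta/C)^{d/s'}$, which gives item 3. The last claim follows from \eqref{eq:gap}.
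\end{proof}

One query gives a subgradient of $h(\cdot,\xi,z)$ of norm at most $G_h:=G_\ell+\rho+\bar c$, and $h(\cdot,\xi,z)$ is $G_h$-Lipschitz. Recall that $\tau=2\tau_\ell$, which is zero in the convex case.

\begin{proposition}\label{prop:sub}
Let Assumption~\ref{ass:main} hold. Let $K'\subset K$ be compact and convex, with diameter bounded by a constant $D$. Let $\bar u\in K'$ and $\Phi=F^\beta+\frac\tau2\|\cdot-\bar u\|^2$. For $\beta\in[0,1]$ and $\eta\in(0,1/2]$, one can compute $w\in K'$ with $\E\Phi(w)\le\min_{K'}\Phi+\eta$. The expected number of queries is
\[
\Ot\bigl(\eta^{-2}+(\beta+\eta)^{-d/s}\bigr)\ \text{ if }\tau_\ell=0,\qquad\Ot\bigl(\eta^{-1}+(\beta+\eta)^{-d/s}\bigr)\ \text{ if }\tau_\ell>0 .
\]
\end{proposition}
\begin{proof}
Let $\beta_\eta\in(0,1)$ solve $C_0\beta_\eta\log(e/\beta_\eta)=\eta/2$, so that $1/\beta_\eta=\Ot(1/\eta)$. If $\beta<\beta_\eta$, then both $F^\beta$ and $F^{\beta_\eta}$ lie between $F^0-\eta/2$ and $F^0$. It therefore suffices to reach accuracy $\eta/2$ when $\beta\ge\beta_\eta$.

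The function $h+\frac\tau2\|w-\bar u\|^2$ satisfies Assumption~\ref{ass:general} on $K'$, with $\mu=\tau_\ell$, $G=G_h+\tau D$ and the constants of Lemma~\ref{lem:verify}. Its entropic objective is $\Phi$. Take $R=A+\log(16A/\eta)$, and the least integer $T\ge640WR/\beta$ with $\Reg_T\le\eta/(8A)$. Then $T=\Ot(\eta^{-2})$ if $\mu=0$, and $T=\Ot(\eta^{-1})$ if $\mu>0$.

Run Algorithm~\ref{alg:stage} $n$ times, starting each stage at the previous output. The additive error in Proposition~\ref{prop:stage} is at most $\eta/(4A)$, so the final expected gap is at most $e^{-n/A}GD+\eta/4$. This is at most $\eta/2$ for some $n=\Ot(1)$.

In one stage, the batches take $T(e^{10}R+m)=\Ot(T)$ queries on average. The scans take on average at most
\[
C_0(1+\beta^{-d/s})+\frac{40R}\beta\sum_{j=0}^JC_0\bigl(\delta_j+\delta_j^{1-d/s}\bigr)=\Ot\bigl(\beta^{-1}+\beta^{-d/s}\bigr),
\]
because $J=\Ot(1)$ and $\delta_j^{1-d/s}$ is largest at $j=0$ or at $j=J$. Finally, $\beta\ge\beta_\eta$ gives $1/\beta=\Ot(1/(\beta+\eta))$.
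\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Apply Proposition~\ref{prop:sub} with $K'=K$ and $\eta=\varepsilon/6$. Stop the algorithm if it exceeds six times the bound on its expected number of queries. By Markov's inequality, early stopping and a gap larger than $\varepsilon$ each have probability at most $1/6$.
\end{proof}

\subsection{Weakly convex losses}

We use an inexact proximal point method, as in \cite{dg}, with a bound on the length of each step.

\begin{proof}[Proof of Theorem~\ref{th:weak}]
Set $r=\varepsilon/\tau$, $\eta=\min\{1/2,\varepsilon^2/(48\tau)\}$ and $n=1+\lfloor\Delta/\eta\rfloor$. Given $u_t$, let $K_t=K\cap\ball(u_t,r)$ and $\Phi_t=F^\beta+\frac\tau2\|\cdot-u_t\|^2$. We compute $u_{t+1}\in K_t$ such that, conditionally on the past,
\begin{equation}\label{eq:prox}
\E\Phi_t(u_{t+1})\le\min_{K_t}\Phi_t+\eta .
\end{equation}
We always have $\min_{K_t}\Phi_t\le F^\beta(u_t)$. Suppose that $\|\nabla\varphi^\beta(u_t)\|>\varepsilon$, so that $d_t:=\|\widehat u_t-u_t\|>r$. Since $\Phi_t$ is $\tau_\ell$-convex, $\Phi_t(\widehat u_t)\le F^\beta(u_t)-\tau_\ell d_t^2/2$. Moving a distance $r$ from $u_t$ toward $\widehat u_t$ then shows that $\min_{K_t}\Phi_t\le F^\beta(u_t)-\varepsilon^2/(4\tau)$. As $F^\beta\le\Phi_t$, summing \eqref{eq:prox} gives
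\[
\frac1n\sum_{t<n}\Prob\bigl(\|\nabla\varphi^\beta(u_t)\|>\varepsilon\bigr)\le\frac{4\tau}{\varepsilon^2}\Bigl(\frac\Delta n+\eta\Bigr)\le\frac16 .
\]
We return $u_t$ for a uniformly chosen $t<n$, and stop early as in the previous proof. It remains to bound the expected cost of \eqref{eq:prox}.

\emph{Case $\beta<G_hr$.} Proposition~\ref{prop:sub} gives a total of $\Ot(\varepsilon^{-4}+\varepsilon^{-2}(\beta+\varepsilon^2)^{-d/s})$ queries. This is the stated bound, because $\beta+\varepsilon=O(\varepsilon)$.

\emph{Case $\beta\ge G_hr$.} Perform a $\beta$-scan at $u_t$ whenever $t$ is a multiple of $\lfloor\beta/(G_hr)\rfloor$. There are $O(1/(\varepsilon\beta))$ such scans, and they take $O(\varepsilon^{-1}\beta^{-1-d/s})$ queries in total. Every $w\in K_t$ is within $\beta/G_h$ of the last scanned point, so the last scan satisfies $|\widetilde h-h(w,\cdot,\cdot)|\le2\beta$.

Given $w\in K_t$ and $\xi\sim P$, propose $z$ from the law proportional to $e^{\widetilde h(\xi,\cdot)/\beta}\pi_0$, and accept it with probability
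\[
\exp\bigl((h(w,\xi,z)-\widetilde h(\xi,z))/\beta-2\bigr)\in[e^{-4},1].
\]
After at most $e^4$ queries on average, this gives an exact sample from the Gibbs law $\pi_{w,\xi}$ proportional to $e^{h(w,\xi,\cdot)/\beta}\pi_0$. By Jensen's inequality,
\[
H^\beta(w',\xi)-H^\beta(w,\xi)\ge\pi_{w,\xi}\bigl(h(w',\xi,\cdot)-h(w,\xi,\cdot)\bigr).
\]
Hence the subgradient of $h$ at the sample, plus $\tau(w-u_t)$, is a bounded vector whose mean is a subgradient of the $\tau_\ell$-convex function $\Phi_t$. By \eqref{eq:regret}, the average of $\Ot(1/\eta)$ projected stochastic gradient iterates satisfies \eqref{eq:prox}. These steps take $\Ot(\varepsilon^{-4})$ queries in total.
\end{proof}

\section{Lower bounds for randomized algorithms}\label{sec:lower}

We construct random losses on which every deterministic algorithm with too few queries fails with probability greater than $1/3$. Conditioning on the random seed extends this to randomized algorithms. The algorithm may know $P$. Throughout, $\varepsilon$ and $\beta$ are sufficiently small.

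\subsection{Hidden peaks and the convex case}

Fix a smooth function $\phi$ with compact support in $(0,1)^d$ and $0\le\phi\le1=\max\phi$. Given a small height $b>0$, partition $\Z$ into $M=n^d$ equal cells, where $n=\lfloor(c_2/b)^{1/s}\rfloor$. Let $\phi_j$ be the copy of $\phi$ rescaled to cell $j$. The supports are disjoint, so for a small constant $c_2>0$,
\begin{equation}\label{eq:bumps}
\Bigl\|b\sum_jy_j\phi_j\Bigr\|_{C^s}\le B\qquad\text{for all }y\in[0,2]^M .
\end{equation}
The number $M$ is of order $b^{-d/s}$. For $y\in[0,2]$, let $\psi_j(y,\lambda)$ be the value of $F^\beta$ at the multiplier $\lambda$ when the loss is $by\phi_j$. Set $\kappa=\min\{1,\rho/(2\bar c)\}$.

\begin{lemma}\label{lem:peak}
The function $\psi_j$ is jointly convex and $\psi_j(0,0)=0$. If $b\ge8C_0\bar\beta/\kappa$, then
\[
\psi_j(y,\lambda)\ge\frac{\kappa b}8+\frac{\lambda\rho}2\qquad\text{for all }y\in[1/4,2],\ \lambda\in\Lambda .
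\]
\end{lemma}
\begin{proof}
The integrand $h$ is linear in $(y,\lambda)$, which gives the first two claims. Evaluating at $z=\xi$ and at the top of the peak gives
\[
\max_z\{by\phi_j(z)-\lambda c(\xi,z)\}\ge(by-\lambda\bar c)_+\ge\kappa by-\lambda\rho/2 .
\]
By Lemma~\ref{lem:verify}, $\psi_j(y,\lambda)\ge\kappa by+\lambda\rho/2-C_0\bar\beta$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, first claim]
Take $b=8(C_0\bar\beta+2\varepsilon)/\kappa$, $\Theta=[-D_\Theta/2,D_\Theta/2]$ and
\[
\ell(\theta,z)=b\,(1+2v\theta/D_\Theta)\,\phi_I(z),
\]
where the sign $v$ and the cell $I$ are uniform and independent. For small $b$ this loss satisfies Assumption~\ref{ass:main} with $\tau_\ell=0$. By Lemma~\ref{lem:peak}, $\min_KF^\beta\le0$, while $F^\beta(\theta,\lambda)\ge2\varepsilon$ if $v\theta\ge0$.

Run an algorithm with at most $M/4$ queries on the zero loss, and let $(\theta,\lambda)$ be its output. With probability at least $3/4$, none of its queries lies in cell $I$, and it then returns the same point on $\ell$. Independently, $v\theta\ge0$ with probability at least $1/2$. The algorithm fails with probability at least $3/8$.
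\end{proof}

\subsection{A chain of hidden peaks}

For a large constant $C_1$, set
\[
b=\frac8\kappa\bigl(C_0\bar\beta+8C_1\varepsilon^2\bigr),\qquad r=C_1(\varepsilon+b),\qquad a=2^{16}\varepsilon r,\qquad L=\Bigl\lfloor\frac\Delta{4a}\Bigr\rfloor .
\]
The chain has $L$ links of length about $r$, and the objective decreases by about $a$ along each one. For $\varepsilon\le\min\{\kappa/(64C_1),\rho/4\}$, we have
\begin{equation}\label{eq:params}
\kappa b\ge32\,\varepsilon r,\qquad\rho\ge4\varepsilon .
\end{equation}

Let $q$ be a large integer and $\Theta=[-r/\sqrt q,r/\sqrt q]^{Lq}$. Split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(L)}\in\R^q$. Draw sign vectors $v_1,\dots,v_L\in\{\pm1\}^q$ and cells $I_1,\dots,I_L$, all uniformly and independently. Define
\[
x_0=1,\qquad x_t=x_t(\theta)=\frac{\langle v_t,\theta^{(t)}\rangle}{r\sqrt q}\in[-1,1]\quad(1\le t\le L).
\]
The gradients of $x_1,\dots,x_L$ are orthogonal and have norm $1/r$. By moving $\theta^{(t)}$ toward the vertex $rv_t/\sqrt q$, we can raise $x_t<1$ by a small amount $\sigma$ within $\Theta$, at a distance of at most $2r\sigma/(1-x_t)$.

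Let $\chi(y)=(y-\frac1{32})_+^2$, and set
\[
f_t=\chi(-x_t)-(2+x_{t-1})\chi(x_t),\qquad f=\sum_{t=1}^Lf_t,\qquad y_t=\Bigl(x_{t-1}-x_t-\frac12\Bigr)_+ .
\]
The loss is
\begin{equation}\label{eq:hard}
\ell(\theta,z)=a\,f(x)+b\max_{1\le t\le L}y_t(x)\,\phi_{I_t}(z).
\end{equation}
The oracle differentiates the first maximizing term when the maximum is positive, and only $af$ otherwise. The term $f_t$ vanishes near $x_t=0$, so the direction $v_t$ has to be learned from the peak in cell $I_t$. On $[-1,1]^L$, we have
\begin{equation}\label{eq:partial}
\partial_tf\le-2\Bigl(|x_t|-\frac1{32}\Bigr)_+-\chi(x_{t+1})\le0,
\end{equation}
where the term $\chi(x_{t+1})$ is absent for $t=L$.

We check the assumptions. On $[-1,1]^L$, we have $|f|\le3L$ and $|\partial_tf|\le7$, and $\nabla f$ is $10$-Lipschitz. The second term in \eqref{eq:hard} is convex in $\theta$. Hence $\ell(\cdot,z)$ is weakly convex with constant $10a/r^2=O(1/C_1)$, and Lipschitz with constant $(7a\sqrt L+2b)/r=O(C_1^{-1/2})$. Fix $C_1\ge2/\tau$ so large that these are at most $\tau_\ell$ and $G_\ell$. Regularity in $z$ follows from \eqref{eq:bumps}. For $u_0=0$, we have $F^\beta(u_0)\le b$, while $\inf_KF^\beta\ge-3aL-C_0\bar\beta$. The initial gap is at most $\Delta$ once $b\le\Delta/8$.

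\begin{lemma}[Stationary points lie at the end of the chain]\label{lem:end}
If $w=(\theta,\lambda)\in K$ and $\|\nabla\varphi^\beta(w)\|\le\varepsilon$, then $x_L(\theta)>3/8$.
\end{lemma}
\begin{proof}
The proximal point $\widehat w=(\widehat\theta,\widehat\lambda)$ satisfies $\|\widehat w-w\|\le\varepsilon/\tau\le r/2$, and its definition gives
\begin{equation}\label{eq:noslope}
F^\beta(w')\ge F^\beta(\widehat w)-\varepsilon\|w'-\widehat w\|-\frac\tau2\|w'-\widehat w\|^2\qquad\text{for all }w'\in K .
\end{equation}
Write $x=x(\widehat\theta)$. It suffices to prove that $x_L>7/8$. We suppose that $x_L\le7/8$ and contradict \eqref{eq:noslope}.

\emph{Case 1: some $t$ has $x_t\le7/8$, and either $|x_t|\ge1/16$, or $t<L$ and $x_{t+1}\ge1/16$.}
By \eqref{eq:partial}, $\partial_tf\le-2^{-10}$. Let $t'\ge t$ be the first index such that $t'=L$ or $x_{t'}-x_{t'+1}<1/2$. The coordinates $x_t,\dots,x_{t'}$ decrease by steps of at least $1/2$. There are thus at most four of them, and all are at most $7/8$.

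Raise each of them by a small $\sigma>0$, keeping $\widehat\lambda$ fixed. This moves $\widehat\theta$ by at most $32r\sigma$. No $y_i$ increases: $y_t$ can only decrease, $y_{t+1},\dots,y_{t'}$ are unchanged, and $y_{t'+1}$, if present, remains zero. By \eqref{eq:partial}, the loss decreases by at least $2^{-10}a\sigma-o(\sigma)=64\varepsilon r\sigma-o(\sigma)$, uniformly in $z$. So does $F^\beta$, which contradicts \eqref{eq:noslope}.

\emph{Case 2: there is no such index.}
Let $t$ be the first index with $x_t\le7/8$. By induction, $|x_i|<1/16$ for all $i\ge t$, while $x_i>7/8$ for $i<t$. Hence $y_t\in[5/16,9/16]$, and all other $y_i$ vanish near $x$. Near $\widehat w$, we therefore have
\[
F^\beta(\theta,\lambda)=af(x(\theta))+\psi_{I_t}\bigl(y_t(x(\theta)),\lambda\bigr).
\]
Raise $x_t$ by $\sigma y_t$ and replace $\widehat\lambda$ by $(1-\sigma)\widehat\lambda$. This moves $\widehat w$ by at most $\sigma(2r+\widehat\lambda)$, multiplies both arguments of $\psi_{I_t}$ by $1-\sigma$, and does not increase $f$. By Lemma~\ref{lem:peak} and \eqref{eq:params}, $F^\beta$ decreases by at least
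\[
\sigma\,\psi_{I_t}(y_t,\widehat\lambda)\ge\sigma\Bigl(\frac{\kappa b}8+\frac{\widehat\lambda\rho}2\Bigr)\ge2\varepsilon\sigma(2r+\widehat\lambda).
\]
For small $\sigma$, this again contradicts \eqref{eq:noslope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}, second claim]
Consider a deterministic algorithm with at most $N=\lfloor LM/16\rfloor$ queries. Let $\ell_k$ be the loss \eqref{eq:hard} with the sum and the maximum restricted to $t\le k$, and let $\ell_0=0$. It depends only on $(v_t,I_t)_{t\le k}$.

We run the algorithm against an auxiliary oracle with a state $k$, initially zero. On a query $(\theta,z)$, the oracle increases $k$ by one if $k<L$ and $z$ lies in cell $I_{k+1}$. It then answers according to $\ell_k$, for the updated state. Call a query, or the final output, \emph{regular} if $|x_t(\theta)|<1/32$ for all $t$ larger than the state at the time it is made.

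Suppose that a query made in state $k$ is regular. Then $f_t$ vanishes with its gradient for $t>k$, and $y_t=0$ for $t\ge k+2$. The term $y_{k+1}\phi_{I_{k+1}}(z)$ vanishes unless the state increases. The auxiliary answer is therefore the true one.

While the state is less than $t$, the auxiliary run does not depend on $v_t$. By Hoeffding's inequality and a union bound, some query or the output is irregular with probability at most $2(N+1)Le^{-q/2048}$. Choose $q$ so that this is at most $1/4$.

Once state $k$ is entered, the queries up to the first visit to cell $I_{k+1}$ follow a sequence determined by $(v_t,I_t)_{t\le k}$. This sequence is independent of $I_{k+1}$. The probability that state $k$ is entered and then left within $M/8$ queries is thus at most $1/8$. If state $L$ is reached within $N$ queries, this must happen for at least $L/2$ values of $k$. By Markov's inequality, state $L$ is reached with probability at most $1/4$.

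With probability at least $1/2$, the auxiliary and true runs therefore coincide, the final state is less than $L$, and the output satisfies $|x_L|<1/32$. By Lemma~\ref{lem:end}, this output is not $\varepsilon$-stationary. Finally, $LM$ is of order $b^{-d/s}/(\varepsilon(\varepsilon+b))$, and $b$ is of order $\bar\beta+\varepsilon^2$.
\end{proof}

\section{Conclusion}
We have determined the number of loss evaluations required by entropic and unregularized WDRO, up to logarithmic factors and uniformly in the smoothing level. Smoothing limits the resolution at which the sample space must be explored. Convexity allows this exploration to be shared by the whole optimization. Without convexity it must be repeated, and smoothing reduces the number of repetitions only when $\beta$ exceeds $\varepsilon$.

These results concern queries. Maintaining the distributions $\pi_k^\xi$ requires additional arithmetic for each data point, and we do not claim that the running time is optimal. It remains open whether structured costs, such as the quadratic one, allow a running time of the same order as the query complexity.

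\end{document}
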